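# Joint Clustering and Classification of L ≥ 2 Separable Hidden Clusters Needs Θ(LD) Classifiers for a 1/N Worst-Case Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sample complexity of joint clustering and classification, in which the positive class is split into clusters and each cluster receives its own linear classifier. We assume $L\ge2$ clusters, each linearly separable from the negative class, $D\ge64$ features, and $N\ge D$ samples. We measure worst-case expected error, with no margin assumption. If cluster memberships are revealed, one Support Vector Machine (SVM) per cluster is known to give error $O(LD/N)$. We prove that if they are hidden, the best method returning $L$ linear classifiers has error $\Theta(\min\{1,LD\log(2N/D)/N\})$. This holds whether the classifiers are combined by routing to the largest projection or by a union. The factor $\log N$ persists with as many as $LD/64$ classifiers. With $2LD$ classifiers and unrestricted computation, we attain error $O((LD)^6/N)$.

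## 1 Introduction

Patients are hospitalized for different reasons, and their records do not say which reason applies. Dai et al. [1] therefore model the positive class as a mixture of $L$ *hidden clusters*. Their Alternating Clustering and Classification (ACC) method searches for these clusters and trains one SVM for each (see also [2]). The output is a short list of linear classifiers that a physician can inspect.

The statistical guarantees in [1], Thms. 4.1 and 4.3 there, bound the capacity of the class of classifiers. For separable data, capacity arguments give an error of order $LD\log(2N/D)/N$ for any union of $L$ linear classifiers that fits the sample. With one cluster the logarithm is an artifact of the analysis, since the hard-margin SVM has error $O(D/N)$ [3, 4]. It also disappears when cluster memberships are known. One might expect a sharper analysis of ACC, or a better training method, to remove it for hidden clusters too.

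We show that for $L\ge2$ and $D\ge64$ this is impossible in the worst case over separable distributions. The bound covers every method that returns $L$ classifiers, including the global optimum of the joint problem in [1]. We then ask how many additional classifiers remove the logarithm, and find that the answer is of order $LD$. Thus, even if only two clusters are present, a $1/N$ rate requires a model whose number of clusters is proportional to the number of features.

Sec. 2 discusses earlier work and Sec. 3 defines the problem. We state the results in Sec. 4, prove them in Sec. 5, and conclude in Sec. 6.

## 2 Related work

Two kinds of lower bounds should be distinguished. The first concerns a badly chosen classifier that fits the sample [6, 7]; see [8] for recent bounds on uniform convergence for halfspaces. Better methods escape such bounds. If the form of the output is unrestricted, any class of VC-dimension $V$ can be learned with error $O(V/N)$ [6, 9, 10].

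The second kind concerns every *proper* method, that is, every method whose output lies in the class being learned. The closest work is that of Bousquet, Hanneke, Moran and Zhivotovskiy [4]. They relate proper learning to Helly-type parameters and prove that the SVM is optimal for one halfspace. They show that an infinite "hollow star number" rules out a proper sample complexity of $o(\epsilon^{-1}\log\epsilon^{-1})$, and they build special classes for which the logarithm also multiplies $V$. To our knowledge, neither the proper rate for two or more halfspaces nor the number of extra halfspaces that removes the logarithm has been determined.

The VC-dimension of unions of halfspaces is known [5, 11], and scale-sensitive versions appear in [12]. The resulting lower bounds have no factor $\log N$. Hardness results such as [13] concern running time, which we do not restrict.

We borrow several ideas. The coupon-collector step follows [4, 7]. Widely separated scales are used in the spirit of [14]. Radon points were used to combine classifiers in [15], and minimax duality followed by sampling is familiar from piercing theorems [16]. Lemma 5.5 adapts an argument of [10].

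## 3 Problem definition

A prime denotes transpose, $[n]=\{1,\dots,n\}$, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Let $\mathcal P_{L,D}$ be the set of distributions of $(\mathbf x,y)\in\mathbb R^D\times\{\pm1\}$ for which there are $\mathbf w^1,\dots,\mathbf w^L$ such that, almost surely,

$$y=+1\iff\max_{l}\mathbf x'\mathbf w^l>1.\tag{1}$$

The common threshold only expresses that the origin is strictly on the negative side of each hyperplane.

We consider two ways to combine classifiers $(\boldsymbol\beta^k,\beta_0^k)$, $k\in[K]$.

* The *routed rule* finds the smallest index $k$ maximizing $\mathbf x'\boldsymbol\beta^k$, and predicts $+1$ iff $\mathbf x'\boldsymbol\beta^k+\beta_0^k>0$. This is the ACC rule with all features used for clustering.
* The *union rule* predicts $+1$ iff $\mathbf x'\boldsymbol\beta^k+\beta_0^k>0$ for some $k$.

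The rules coincide when all intercepts are equal, so both can express (1).

A *$K$-cluster method* is any map, possibly randomized, from $N$ i.i.d. samples to a routed or union rule with at most $K$ classifiers. Define

$$R_K(N)=\inf_{K\text{-cluster methods}}\ \sup_{P\in\mathcal P_{L,D}}\ \mathbb E[\text{test error}].$$

We use three known facts.

**(F1)** Given $n$ affine functions on $\mathbb R^D$, the set of those that are positive at a point takes at most $\sum_{i\le D}\binom ni\le(n+1)^D$ values.

**(F2)** Suppose the labels come from a class with growth function $\Pi$. For $\epsilon\ge8/n$, the probability that some member fits $n$ samples and has error above $\epsilon$ is at most $2\Pi(2n)2^{-\epsilon n/2}$ [5]. If the VC-dimension is at most $V\ge1$, then with probability at least $1-\delta$ all fitting members have error at most $C(V\log(2+n/V)+\log(1/\delta))/n$.

**(F3)** Unions of $L\ge2$ halfspaces in $\mathbb R^D$ have VC-dimension at most $CLD\log L$ [5], and at least $cLD\log L$ if $D\ge4$ [11]. Every method for learning a class of VC-dimension $V\ge2$ has worst-case expected error at least $c\min\{1,V/N\}$ [17, Ch. 14].

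## 4 The number of clusters and the error rate

Suppose first that each positive sample comes with an index $l$ for which $\mathbf x'\mathbf w^l>1$. Train a hard-margin SVM for each cluster against all negative samples, and take the union. The leave-one-out bound of [3], summed over the clusters, gives error $O(LD/N)$. Our first result shows what is lost when these indices are hidden.

**Theorem 4.1** *If $L\ge2$, $L\le K\le LD/64$ and $N\ge D$, then*

$$R_K(N)\ \ge\ c\,\min\left\{1,\ \frac{L^2}{K^2}\cdot\frac{LD}{N}\log\frac{2N}{D}\right\}.$$

By (F1), the rules (1) have $\Pi(2N)\le(2eN/D)^{LD}$. Returning any such rule that fits the sample and integrating (F2) gives $R_K(N)\le CLD\log(2N/D)/N$ for all $K\ge L$. Hence the rate is determined whenever $K$ is a bounded multiple of $L$.

**Corollary 4.2** *Fix $\rho\ge1$. If $L\ge2$, $L\le K\le\rho L$ and $N\ge D\ge64\rho$, then, with constants depending only on $\rho$,*

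$$R_K(N)=\Theta\left(\min\left\{1,\ \frac{LD}{N}\log\frac{2N}{D}\right\}\right).$$

In [1], routing may use a fixed feature subset $\mathcal C$, and the classifiers are meant to have few nonzero coefficients, say $Q$. Placing our distributions on $\min\{Q,|\mathcal C|\}$ features of $\mathcal C$ gives Thm. 4.1 in that setting, with $\min\{Q,|\mathcal C|\}$ in place of $D$ throughout.

Next we remove the logarithm by using more classifiers. Consider models $W_i=(\mathbf w_i^1,\dots,\mathbf w_i^L)\in\mathbb R^{LD}$, $i\in[t]$. A *team* is a subset of $[t]$ of size $m=LD+2$. A point $\mathbf x$ *splits* a team if the set $\{l:\mathbf x'\mathbf w_i^l>1\}$ is not the same for all its members $i$. By Radon's theorem, a team can be divided into two parts whose models have intersecting convex hulls. A point in that intersection is a *Radon point* of the team.

**Algorithm 1** Training with $2LD$ classifiers.

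1. Set $t=m^{20m}$. Fix $t$ subsets of $[N]$ of equal size, each having at least $N/10$ elements outside any other one.
2. On the $i$th subsample, find a model $W_i$ of the form (1) that fits it. Use one deterministic procedure that ignores the order of the samples.
3. Choose $2D$ teams such that no point of $\mathbb R^D$ splits all of them.
4. Take a Radon point of each team. Return the resulting $2LD$ vectors, all with intercept $-1$.

**Theorem 4.3** *For all $L\ge2$, $D\ge1$ and $N\ge1$, we have $R_{2LD}(N)\le C(LD)^6/N$.*

The output of Algorithm 1 is both a routed rule and a union rule. Together, the theorems show that for $L\ge2$ and $D\ge64$, the least $K$ for which $NR_K(N)$ stays bounded lies between $LD/64$ and $2LD$.

## 5 Proofs

The lower bound rests on a configuration with many small groups of negative points. Two classifiers suffice once any single group is deleted, but many more are needed if none is. A method with few classifiers must therefore guess which group has probability zero.

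### 5.1 Two hidden clusters

**Lemma 5.1** *Let $\kappa\ge1$ and $n\ge2$ be integers and let $\Lambda=64n\kappa$. There are disjoint sets $X^+,X^-,Y_1,\dots,Y_n\subset\mathbb R^{8\kappa+2}$, with $|Y_j|=2\kappa$ and at most $2\Lambda^{30\kappa}$ points in all, such that:*

*(a) For each $j$, some maximum of two affine functions is positive on $X^+\cup Y_j$ and negative on all the other points.*

*(b) If a maximum of at most $\kappa$ affine functions is positive on $X^+$ and nonpositive on $X^-$, then it is positive on at least $\kappa$ points of $\bigcup_jY_j$.*

*Proof.* Identify $\mathbb R^{8\kappa+2}$ with the pairs $(p,q)$ of polynomials in $z$ of degree at most $4\kappa$. Put

$$\eta=1/\Lambda,\qquad z_j=\Lambda^j,\qquad \tau=\Lambda^{-4\kappa n-1},\qquad M=\Lambda^{5\kappa n}.$$

For $j\in[n]$ and $0\le r<2\kappa$, let

$$b_{j,r}(z)=(z/z_j)^{2r}\left(z/z_j-\eta-\eta(z/z_j)^2\right).$$

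This polynomial is positive at $z_j$ and negative at $z_i$ for $i\ne j$.

Let $Y_j=\{(Mb_{j,r},0):0\le r<2\kappa\}$. Let $X^-$ consist of $(0,0)$ and the pairs $(-Mz^e,0)$ and $(0,-Mz^e)$ for $0\le e\le4\kappa$.

Let $\Gamma$ consist of $0$ and all numbers $\pm\tau(1+\eta)^a$, $a=0,1,\dots$, of absolute value at most $\Lambda$. Then
$$|\Gamma|\le3+4\Lambda(4\kappa n+2)\log\Lambda\le\Lambda^3.$$
Let $X^+$ consist of all pairs with coefficients in $\Gamma$ such that

$$\max\{p(z_i),q(z_i)\}>0\quad\text{for every }i\in[n].\tag{2}$$

Thus $|X^+|\le\Lambda^{30\kappa}$, and the size bound follows. The functions $p(z_j)-\epsilon$ and $q(z_j)-\epsilon$ satisfy (a) for small $\epsilon>0$. Disjointness follows from (a).

For (b), suppose that the maximum is positive on fewer than $\kappa$ points of $\bigcup_jY_j$. We find a point of $X^+$ at which it is nonpositive.

*Step 1: a direction that the functions ignore.* Call $r$ *available* if the maximum is nonpositive at $(Mb_{j,r},0)$ for all $j$. At least $\kappa+1$ values of $r$ are available. So there is a nonzero polynomial $f(z)=\sum_rf_rz^{2r}$, using only available $r$, such that the linear parts of all our functions vanish at $(f,-f)$. Normalize so that $\max_r|f_r|=1$, and let $F(z)=\max_r|f_r|z^{2r}$. Note that $F(1)=1$ and $1\le F(z_i)\le\Lambda^{4\kappa n}$.

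*Step 2: repairing cancellations.* Call $j$ *critical* if $|f(z_j)|<F(z_j)/2$. In that case two terms of $f$, with indices $r_j<\bar r_j$, have absolute value at least $F(z_j)/(4\kappa)$ at $z_j$. A power of $z/z_j$ with exponent between $2r_j$ and $2\bar r_j$ is at most the larger of the two extreme powers. Therefore

$$F(z_j)(z/z_j)^e\le4\kappa F(z)\qquad\text{for }z>0,\ \ 2r_j\le e\le2r_j+2.\tag{3}$$

Define

$$p=f+\sum_{j\text{ critical}}F(z_j)\,b_{j,r_j},\qquad q=-f.$$

By (3), the negative monomials of the added terms have total absolute value at most $8n\kappa\eta F(z)=F(z)/8$. If $i$ is critical, the positive monomial of its own term contributes $F(z_i)$, so $p(z_i)\ge(-\frac12+1-\frac18)F(z_i)$. If $i$ is not critical, either $f(z_i)$ or $-f(z_i)$ is at least $F(z_i)/2$. In all cases,

$$\max\{p(z_i),q(z_i)\}\ge\tfrac38F(z_i).\tag{4}$$

*Step 3: rounding.* By (3), the coefficients $p_e$ of $p$ satisfy

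$$\sum_e|p_e|z^e\le\big(2\kappa+4n\kappa(1+2\eta)\big)F(z)\le6n\kappa F(z).$$

The same bound holds for $q$. Taking $z=1$ shows that all coefficients have absolute value at most $6n\kappa$.

Round every coefficient down to $\Gamma$. A coefficient $v$ decreases by at most $\eta|v|+\tau\le1$. Each of $p(z_i)$ and $q(z_i)$ decreases by at most

$$6n\kappa\eta F(z_i)+(4\kappa+1)\eta<\tfrac38F(z_i).$$

By (4), the rounded pair satisfies (2), so it belongs to $X^+$.

The rounded pair equals $(f,-f)$ plus a nonnegative combination of points of $X^-$ and points $(Mb_{j,r},0)$ with $r$ available. The total weight is at most $(n\Lambda^{4\kappa n}+8\kappa+2)/M\le1$. Giving the remaining weight to $(0,0)\in X^-$ makes the combination convex. All our affine functions are nonpositive at this convex combination, and adding $(f,-f)$ does not change their values. This is a contradiction. ∎

### 5.2 Many hidden clusters

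Fix $L,K,D$ as in Thm. 4.1, and set $G=\lfloor L/2\rfloor$ and $\kappa=\lceil2K/G\rceil$. Then

$$G\ge L/3,\qquad 4\le\kappa\le7K/L,\qquad K\le L\kappa/4,\qquad 8\kappa+6\le D.\tag{5}$$

The integer $n\ge2$ remains free, and $\Lambda=64n\kappa$.

**Lemma 5.2** *There are disjoint sets $U^+,U^-$ and $Y_{g,j}$, for $g\in[G]$ and $j\in[n]$, in $\mathbb R^{8\kappa+4}$, with $|Y_{g,j}|=2\kappa$ and at most $L^2\Lambda^{60\kappa}$ points in all, such that:*

*(a) For each $(j_1,\dots,j_G)\in[n]^G$, some maximum of $L$ affine functions is positive on $U^+\cup\bigcup_gY_{g,j_g}$ and negative on all the other points.*

*(b) If a maximum of at most $K$ affine functions is positive on $U^+$ and nonpositive on $U^-$, then it is positive on at least $G\kappa/2$ points of $\bigcup_{g,j}Y_{g,j}$.*

*Proof.* Form copy $g$ of the sets in Lemma 5.1 by appending the coordinates $(\xi,\zeta)=(g,g^2)$. Let $Y_{g,j}$ be the $g$th copy of $Y_j$, and let $U^+$ be the union of the copies of $X^+$. Let $U^-$ consist of the copies of $X^-$ and the midpoints of all pairs of points of $U^+$ from different copies. The number of points is at most $2G\Lambda^{30\kappa}+4\binom G2\Lambda^{60\kappa}\le L^2\Lambda^{60\kappa}$.

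The affine function $\zeta-2g\xi+g^2$ vanishes on copy $g$. It is at least $1/2$ on the other copies and on all the midpoints. Subtract a large multiple of it from the two functions that Lemma 5.1(a) gives for $j_g$. Doing this for each $g$, and repeating one function if $L$ is odd, proves (a) and disjointness.

For (b), the midpoints force each function to be positive on points of $U^+$ from at most one copy. At most $K/\kappa\le G/2$ copies are served in this way by more than $\kappa$ functions. Apply Lemma 5.1(b) to each of the other copies. ∎

### 5.3 Routed rules

The negative region of a routed rule need not be convex, so Lemma 5.2 does not apply to it directly. We repeat the configuration at many scales. At most scales, this forces the intercepts in use to be nearly equal.

**Lemma 5.3** *In $\mathbb R^{8\kappa+6}\setminus\{\mathbf 0\}$ there are a set of at most $L^5\Lambda^{121\kappa}$ labeled points, called anchors, and groups $Z_{g,j}$ of a common size $\nu$, all disjoint, such that:*

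*(a) For each $(j_1,\dots,j_G)\in[n]^G$, some rule (1) labels all anchors correctly and labels $Z_{g,j}$ negative whenever $j\ne j_g$.*

*(b) A routed rule with at most $K$ classifiers that labels all anchors correctly predicts $+1$ on at least $G\nu/8$ points of the groups.*

*Proof.* Append a coordinate equal to $1$ to all points in Lemma 5.2, and call the resulting set $U$. The functions of Lemma 5.2(a) become linear forms $\mathbf u'\mathbf a$. Scale them so that each of the maxima in that statement has absolute value greater than $1$ on $U$. Choose $B>1$ exceeding all the values $|\mathbf u'\mathbf a|$. Let $\theta=1/(16B)$ and $S=4K|U|$.

For a scale $s\in\{\theta,\theta^2,\dots,\theta^{S+1}\}$ and $|\lambda|\le B$, define

$$\mathbf x(\mathbf u,\lambda,s)=\frac{(1,s\mathbf u)}{1-s\lambda}.$$

At each scale, the anchors are:

* $\mathbf x(\mathbf u,-1,s)$ for $\mathbf u\in U^+$, labeled $+1$;
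* $\mathbf x(\mathbf u,1,s)$ for $\mathbf u\in U^-$, labeled $-1$;
* $\mathbf x(\mathbf u,B,s)$, labeled $+1$, and $\mathbf x(\mathbf u,-B,s)$, labeled $-1$, for $\mathbf u\in U\cup(-U)$.

Let $Z_{g,j}$ consist of the points $\mathbf x(\mathbf u,1,s)$ with $\mathbf u\in Y_{g,j}$ and $s\in\{\theta,\dots,\theta^S\}$. The appended coordinate lets us recover $(\mathbf u,\lambda,s)$ from the point, so all these points are distinct and $\nu=2\kappa S$. There are at most $5|U|(S+1)\le25K|U|^2\le L^5\Lambda^{121\kappa}$ anchors.

Since $\mathbf x(\mathbf u,\lambda,s)'(1,\mathbf a)>1$ iff $\mathbf u'\mathbf a+\lambda>0$, the vectors $(1,\mathbf a)$ prove (a).

For (b), let $H(\mathbf v)=\max_k(1,\mathbf v)'\boldsymbol\beta^k$, let $k(\mathbf v)$ be the smallest maximizing index, and put $h=H(\mathbf 0)$. The rule predicts $+1$ at $\mathbf x(\mathbf u,\lambda,s)$ iff

$$H(s\mathbf u)>\gamma(1-s\lambda),\qquad\text{where }\gamma=-\beta_0^{k(s\mathbf u)}.\tag{6}$$

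Each set $\{\mathbf v:k(\mathbf v)=k\}$ is convex, so $k(s\mathbf u)$ changes at most $K-1$ times as $s$ decreases. Call $s\in\{\theta,\dots,\theta^S\}$ *steady* if $k(s\mathbf u)=k(\theta s\mathbf u)$ for every $\mathbf u\in U\cup(-U)$. At least $S-2K|U|=S/2$ scales are steady.

Fix a steady $s$, write $\sigma=\theta s$, and take $\mathbf u\in U\cup(-U)$ with its $\gamma$ from (6). The anchors of the third kind give $\gamma>0$ and

$$|H(s\mathbf u)-\gamma|\le Bs\gamma,\qquad |H(\sigma\mathbf u)-\gamma|\le B\sigma\gamma.$$

One affine function attains $H$ at both $s\mathbf u$ and $\sigma\mathbf u$, and its value at $\mathbf 0$ is at most $h$. Hence

$$h\ge\frac{H(\sigma\mathbf u)-\theta H(s\mathbf u)}{1-\theta}\ge\gamma(1-4B\sigma).$$

So $h>0$ and $\gamma\le h(1+8B\sigma)$. Applying this to $-\mathbf u$ gives
$$H(-s\mathbf u)\le h(1+8B\sigma)(1+Bs)\le h(1+2Bs).$$
Convexity of $H$ now yields

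$$(1+\theta)h\le H(\sigma\mathbf u)+\theta H(-s\mathbf u)\le\gamma(1+B\sigma)+\theta h+2B\sigma h,$$

so $\gamma\ge h(1-3B\sigma)$. Since $8B\sigma=s/2$, we have shown that $|\gamma/h-1|\le s/2$.

By (6), a prediction of $+1$ at $\mathbf x(\mathbf u,-1,s)$ therefore implies $H(s\mathbf u)>h$. Likewise, a prediction of $-1$ at $\mathbf x(\mathbf u,1,s)$ implies $H(s\mathbf u)\le h$. Apply Lemma 5.2(b) to $\mathbf u\mapsto H(s\mathbf u)-h$. It shows that at each steady scale, at least $G\kappa/2$ group points are predicted $+1$. The total is at least $SG\kappa/4=G\nu/8$. ∎

### 5.4 Proof of Theorem 4.1

*Small samples.* Suppose $N/D<L^{12}(128\kappa)^{244\kappa}$. Then $\log(2N/D)\le C\kappa^2\log L$. On the hyperplane $x_1=1$, the rules (1) express every union of $L$ open halfspaces of $\mathbb R^{D-1}$. So (F3) gives $R_K(N)\ge c\min\{1,LD\log L/N\}$, which suffices by (5).

*Large samples.* Otherwise, set

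$$n=\left\lceil(N/D)^{1/(244\kappa)}\right\rceil,\qquad \mu=\frac{\log n}{4N},\qquad d=\left\lfloor\frac D{8\kappa+6}\right\rfloor\ge\frac D{20\kappa}.$$

Then $n\ge512$, and

$$L^6\Lambda^{122\kappa}\le L^6(128\kappa)^{122\kappa}(N/D)^{1/2}\le N/D.\tag{7}$$

Place the configuration of Lemma 5.3 in each of $d$ disjoint coordinate blocks, with zeros in the other coordinates. Independently for each block and each $g$, choose $j_g$ uniformly from $[n]$ and *omit* the group $Z_{g,j_g}$.

Give each remaining group mass $\mu$, spread uniformly, with label $-1$. Give each anchor mass $G\mu$. By (7), the total is at most $dG\mu(n+L^5\Lambda^{121\kappa})\le1/2$. Put the rest on the origin, with label $-1$. Concatenating the vectors of Lemma 5.3(a) over the blocks shows that this distribution lies in $\mathcal P_{L,D}$.

All choices of omitted groups that are compatible with the sample have equal likelihood. Given the sample, each $j_g$ is therefore uniform over the indices $j$ for which $Z_{g,j}$ was not observed. Call $g$ *identified* in a block if there is only one such index.

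The number of unobserved groups among the $n-1$ retained ones has mean $(n-1)(1-\mu)^N\ge(n-1)/\sqrt n\ge16$. Its variance is at most its mean, because $(1-2\mu)^N\le(1-\mu)^{2N}$. By Chebyshev's inequality, $g$ is identified with probability at most $1/16$.

Condition on the sample and on the returned rule, and suppose first that it is a routed rule. Consider a block with $I$ identified indices. We claim that the conditional expected error on this block is at least

$$\frac\mu2\left(\frac G8-I\right).\tag{8}$$

A misclassified anchor costs $G\mu$, which is enough. Otherwise Lemma 5.3(b) gives $G\nu/8$ group points predicted $+1$. At most $I\nu$ of them lie in the omitted groups of identified indices. Each of the others is retained, with mass $\mu/\nu$, with conditional probability at least $1/2$. This proves (8).

Now suppose that a union rule is returned. If it predicts $+1$ at the origin, its error is at least $1/2\ge dG\mu$, which exceeds the sum of (8) over the blocks. Otherwise all its intercepts are nonpositive. We can make them negative without changing any prediction on our finite configuration, and then rescale them to $-1$. The result is a routed rule, so (8) applies again.

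Summing over the blocks and taking expectations, the average error over our distributions is at least

$$\frac{dG\mu}{32}\ge c\,\frac{LD}{\kappa^2N}\log\frac{2N}D.$$

Since $\kappa\le7K/L$, the theorem follows. ∎

### 5.5 Proof of Theorem 4.3

We first justify Step 3 of Algorithm 1. Recall that $m=LD+2\ge4$ and $t=m^{20m}$.

**Lemma 5.4** *For any models $W_1,\dots,W_t$, there are $2D$ teams such that no point splits all of them.*

*Proof.* By (F1), it suffices to consider a set $X_0$ of at most $(tL+1)^D\le t^m$ representative points. Put $T=m^{13}$ and $J=20m^3$.

Let $\omega$ be any distribution on $X_0$. Draw $n_0=\lceil2mT\log t\rceil<m^{20}$ points from it. A pair of models that is split with $\omega$-probability above $1/(mT)$ escapes being split by all these points with probability at most $t^{-2}$. Fix a draw in which no such pair escapes.

By (F1), the comparisons $\mathbf x'\mathbf w_i^l>1$ on the drawn points divide the models into at most $(n_0+1)^{LD}<t/m$ classes. Some class contains a team. Comparing one member with each of the others shows that this team is split with $\omega$-probability at most $1/T$.

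By the minimax theorem, there is a distribution on teams under which each $\mathbf x\in X_0$ splits the team with probability at most $1/T$. Draw $T$ teams independently from it. A given point splits $J$ or more of them with probability at most $\binom TJT^{-J}\le1/J!<t^{-m}$. Fix a draw in which every point splits fewer than $J$.

The subset of these $T$ teams split by a point is determined by at most $TmL$ comparisons. By (F1), at most $(Tm^2)^D$ such subsets occur. Each contains at most $\binom J{2D}$ subsets of size $2D$. Since $T>J^2m^2$,

$$\binom T{2D}\Big/\binom J{2D}\ge(T/J)^{2D}>(Tm^2)^D.$$

So some choice of $2D$ teams is contained in none of them. ∎

The teams depend on the data, so we need a tail bound for the common errors of two models.

**Lemma 5.5** *Suppose the labels come from a class of VC-dimension at most $V\ge1$. Apply a deterministic procedure that returns a fitting member of the class to two independent samples of size $n$. Let $E_1,E_2$ be the two error sets. Then, for each integer $k\ge1$,*

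$$\Pr\left[P(E_1\cap E_2)>CVk/n\right]\le2^{1-k}.$$

*Proof.* Let $A$ be a fixed set of mass $\pi$ and let $\delta\le1/2$. With probability at least $1-\delta$,

$$P(E_1\cap A)\le\frac Cn\left(V\log(2+n\pi/V)+\log\frac1\delta\right).\tag{9}$$

This is trivial if $n\pi<8\log(2/\delta)$. Otherwise, by Chernoff's bound, at least $n\pi/2$ samples fall in $A$ with probability at least $1-\delta/2$. Then (9) follows from (F2), applied to the distribution conditioned on $A$.

Let $\alpha(\mathbf x)=\Pr[\mathbf x\in E_1]$, let $A_k=\{\alpha>2^{-k}\}$, and let $\pi_k=P(A_k)$. Integrating (9) gives

$$2^{-k}\pi_k\le\mathbb E\,P(E_1\cap A_k)\le\frac{CV}n\log(2+n\pi_k/V).$$

Hence $\pi_k\le Ck2^kV/n$. Using (9) again, $P(E_1\cap A_k)\le CVk/n$ except with probability $2^{-k}$.

By independence, a point $\mathbf x$ lies in both error sets with probability $\alpha(\mathbf x)^2$. Therefore

$$\mathbb E\,P\big((E_1\cap E_2)\setminus A_k\big)\le\sum_{i>k}4^{1-i}\pi_i\le Ck2^{-k}V/n.$$

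Markov's inequality completes the proof. ∎

We now analyze Algorithm 1. If $\lfloor N/2\rfloor<16\log t$, the bound of Thm. 4.3 exceeds $1$ for a suitable $C$, so assume otherwise.

For Step 1, arrange the sample indices into $\lfloor N/2\rfloor$ disjoint pairs, and let each subset pick one index from each pair at random. By Hoeffding's inequality, two subsets differ in fewer than a quarter of the pairs with probability at most $e^{-\lfloor N/2\rfloor/8}\le t^{-2}$. The required subsets thus exist, and we fix them before seeing the data.

Let $E_i$ be the error set of $W_i$. For $i\ne j$, condition on the samples shared by subsamples $i$ and $j$. The two models then come from the same procedure, applied to independent samples of equal size at least $N/10$. Lemma 5.5 applies with $V\le CLD\log L$. A union bound over the pairs and integration of the tail give

$$\mathbb E\max_{i\ne j}P(E_i\cap E_j)\le CV\log t/N.\tag{10}$$

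Consider a test sample $(\mathbf x,y)$ on which at most one member of each selected team errs. We claim that the returned rule is correct.

If $y=-1$, then in each team one part of the Radon partition has no erring member. All its models satisfy $\mathbf x'\mathbf w_i^l\le1$ for every $l$, and so does the Radon point. The prediction is $-1$.

If $y=+1$, take a selected team that $\mathbf x$ does not split. Some member is correct, so there is an $l$ with $\mathbf x'\mathbf w_i^l>1$ for all its members. The Radon point inherits this inequality, and the prediction is $+1$.

The test error is therefore at most $2D\binom m2\max_{i\ne j}P(E_i\cap E_j)$. By (10), its expectation is at most $CDm^2V\log t/N$. Since $DV\le Cm^2$ and $\log t\le20m^2$, this is at most $Cm^6/N\le C(LD)^6/N$. ∎

## 6 Conclusions

We determined the worst-case error of joint clustering and classification on separable data when the number of classifiers is at most a fixed multiple of $L\ge2$ and $D$ exceeds a corresponding constant. The elementary counting bound is then optimal, including its logarithm, although the logarithm vanishes when cluster memberships are revealed. With hidden memberships, $\Theta(LD)$ classifiers are necessary and sufficient to remove it. Short, interpretable models therefore carry a statistical cost that no training method avoids in the worst case.

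Several questions remain. Our hard distributions have margins that shrink with $N$, and we make no claim for a fixed margin. We do not know whether the factor $L^2/K^2$ in Thm. 4.1 is sharp. Finally, Algorithm 1 is not computationally efficient, and we have not optimized the exponent in Thm. 4.3.

## References

[1] Dai W, Brisimi T, Xu T, Wang T, Saligrama V, Paschalidis IC. A joint clustering and classification approach for healthcare predictive analytics.

[2] Brisimi TS, Xu T, Wang T, Dai W, Adams WG, Paschalidis IC. Predicting chronic disease hospitalizations from electronic health records: an interpretable classification approach. Proceedings of the IEEE. 2018. arXiv:1801.01204.

[3] Vapnik V, Chervonenkis A. Theory of Pattern Recognition. Nauka; 1974.

[4] Bousquet O, Hanneke S, Moran S, Zhivotovskiy N. Proper learning, Helly number, and an optimal SVM bound. In: Conference on Learning Theory; 2020.

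[5] Blumer A, Ehrenfeucht A, Haussler D, Warmuth MK. Learnability and the Vapnik-Chervonenkis dimension. Journal of the ACM. 1989;36(4):929–965.

[6] Haussler D, Littlestone N, Warmuth MK. Predicting {0,1}-functions on randomly drawn points. Information and Computation. 1994;115(2):248–292.

[7] Auer P, Ortner R. A new PAC bound for intersection-closed concept classes. Machine Learning. 2007;66:151–163.

[8] Kontorovich A, Larsen KG. A fine-grained understanding of uniform convergence for halfspaces. 2026. arXiv:2605.06004.

[9] Hanneke S. The optimal sample complexity of PAC learning. Journal of Machine Learning Research. 2016;17(38):1–15.

[10] Aden-Ali I, Høgsgaard MM, Larsen KG, Zhivotovskiy N. Majority-of-three: the simplest optimal learner? In: Conference on Learning Theory; 2024.

[11] Csikós M, Mustafa NH, Kupavskii A. Tight lower bounds on the VC-dimension of geometric set systems. Journal of Machine Learning Research. 2019;20(81):1–8.

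[12] Attias I, Kontorovich A. Fat-shattering dimension of k-fold aggregations. arXiv:2110.04763.

[13] Khot S, Saket R. On the hardness of learning intersections of two halfspaces. Journal of Computer and System Sciences. 2011;77(1):129–141.

[14] Bukh B, Matoušek J, Nivasch G. Lower bounds for weak epsilon-nets and stair-convexity. Israel Journal of Mathematics. 2011;182:199–228.

[15] Kamp M, Boley M, Missura O, Gärtner T. Effective parallelisation for machine learning. In: Advances in Neural Information Processing Systems; 2017.

[16] Alon N, Kleitman DJ. Piercing convex sets and the Hadwiger-Debrunner (p,q)-problem. Advances in Mathematics. 1992;96(1):103–112.

[17] Devroye L, Györfi L, Lugosi G. A Probabilistic Theory of Pattern Recognition. Springer; 1996.
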